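\documentclass[aps,prl,reprint,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,microtype}
\usepackage[hidelinks]{hyperref}
\newcommand{\girr}{\gamma_{\mathrm{irr}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Rnull}{\mathcal R_{\mathrm{hidden}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}
\title{An Elementary Proof of the Spectral Law for Detecting Nonequilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Aznagulov showed that, when snapshots are at least $\tau_0$ apart, telling a normal driven network from all hidden equilibrium models with error $\alpha$ takes of order $e^{2\gamma_{\mathrm{irr}}\tau_0}\log(1/\alpha)$ snapshots, where $\gamma_{\mathrm{irr}}$ is the smallest decay rate of an oscillating mode. We give a short, self-contained proof. A second moment excludes faster schedules, reading the record in both directions controls false alarms, and the area swept by one eigenvector supplies the signal. The test uses a fixed number of snapshots from one trajectory.
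\end{abstract}
\maketitle

A driven cycle betrays itself by turning more often one way than the other. A slow detector sees little of this preference, because the system forgets its position between frames. Worse, an apparent rotation might be a long fluctuation of some unobserved variable at equilibrium. How long must the record be before that explanation fails? For normal networks Aznagulov \cite{Aznagulov} found the answer up to a constant factor: the length is exponential in the detector's minimum gap, with a rate set by the oscillating modes alone.

The proof in Ref.~\cite{Aznagulov} has several layers. It limits adaptive schedules through relative entropy at a stopping time. It controls hidden equilibria by making the number of snapshots Poissonian and bounding the semigroup of a tilted operator. It obtains power from orthogonal rotating blocks, contraction of the sampled chain, a Poisson equation, martingale concentration and a tail bound for the random count. Here we prove the same law, for the same strategies and the same null class, with three direct computations. The spectral theorem is used once; the other tools are the Cauchy--Schwarz, Markov and arithmetic--geometric mean inequalities. The main saving comes from a score whose conditional drift is never negative, so that no Poisson equation has to be solved.

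Several ingredients have precedents. The equilibrium comparison model, the two clocks and the use of transition currents come from Ref.~\cite{Aznagulov}. Our false-alarm estimate is a multiplicative form of the forward--backward martingale argument of Lyons and Zheng \cite{LyonsZheng}, applied to discrete chains in Refs.~\cite{NPSS,Peyre}. Related current bounds have been obtained from tilted generators \cite{BakewellSmith,BebonGodec}. Swept area is an established indicator of broken detailed balance \cite{Ghanta,Gonzalez}, and Ohga, Ito, and Kolchinsky \cite{Ohga} related its stationary mean in the plane of an eigenvector to the imaginary part of the eigenvalue. We use that relation conditionally on the current state. Second-moment lower bounds \cite{Tsybakov} and union bounds over sign patterns \cite{Weissman} are standard in statistics. The contribution is the shorter route through these ideas, and no result of these papers is assumed below.

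\emph{Setting.---}Let $Q$ be an irreducible generator on $\{1,\dots,d\}$, with zero row sums and stationary law $\pi$. Its adjoint in $L^2(\pi)$ and its symmetric part are
\begin{equation}
 Q^\dagger(x,y)=\frac{\pi_y}{\pi_x}Q(y,x),\qquad S=\tfrac12(Q+Q^\dagger).
\end{equation}
Thus $S$ is an irreducible generator in detailed balance with $\pi$. Fix any unit of time, and let $p>0$ be the smallest of the entries of $e^Q$ and $e^S$. The rows of $e^{tQ}=e^{(t-1)Q}e^Q$ are averages of rows of $e^Q$ when $t\ge1$, and likewise for $S$, so
\begin{equation}
 e^{tQ}(x,y)\ge p,\quad e^{tS}(x,y)\ge p\qquad(t\ge1).
 \label{eq:positive}
\end{equation}

An observer sees states $X_0,X_1,\dots$ of a stationary process, separated by gaps $T_1,T_2,\ldots\ge\tau_0$. The gap $T_k$ may be any function of $X_0,\dots,X_{k-1}$ and an independent private seed. After a number $N$ of transitions, chosen causally from the same information, the observer accepts or rejects equilibrium.

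The equilibrium class $\Rnull$ consists of all processes $h(Z)$, where $Z$ is a stationary reversible continuous-time chain on any finite set and $h$ maps that set into $\{1,\dots,d\}$. In particular it contains $S$. Call a test \emph{valid} if it rejects with probability at most $\alpha$ under each member of $\Rnull$, and at least $1-\alpha$ under $Q$. Let $N_*$ be the infimum of $\E_QN$ over valid tests.

\emph{The spectral law.---}Suppose that $Q$ is normal and irreversible: $QQ^\dagger=Q^\dagger Q$ and $Q\ne Q^\dagger$. The spectral theorem gives orthogonal projectors $P_\lambda$ with
\begin{equation}
 Q=\sum_\lambda\lambda P_\lambda,\qquad S=\sum_\lambda(\Re\lambda)P_\lambda.
 \label{eq:spectral}
\end{equation}
Since $Q\ne S$, some eigenvalue is not real. Let $\gamma=\girr$ be the least value of $-\Re\lambda$ among such eigenvalues; it is nonnegative because $e^{tQ}$ is stochastic. The theorem of Ref.~\cite{Aznagulov}, with its threshold on $\tau_0$ set to one unit of time, reads as follows. \emph{There are $c_Q,C_Q>0$ such that, for all $\tau_0\ge1$ and $0<\alpha\le1/4$,}
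\begin{equation}
 c_Q\,e^{2\gamma\tau_0}\log\frac1\alpha\le N_*\le C_Q\,e^{2\gamma\tau_0}\log\frac1\alpha.
 \label{eq:main}
\end{equation}
We attain the upper bound with a nonadaptive test on one trajectory. Given the alphabet, it depends on $Q$ only through its length.

\emph{No schedule does better.---}Real eigenvalues cancel in
\begin{equation}
 e^{tQ}-e^{tS}=\sum_{\Im\lambda\ne0}(e^{t\lambda}-e^{t\Re\lambda})P_\lambda.
\end{equation}
Every entry is therefore at most $be^{-\gamma t}$ in absolute value, with $b=2\max_{x,y}\sum_\lambda|P_\lambda(x,y)|$. By Eq.~\eqref{eq:positive}, whatever gap is chosen, the one-step likelihood ratio
\begin{equation}
 \rho_k=\frac{e^{T_kQ}(X_{k-1},X_k)}{e^{T_kS}(X_{k-1},X_k)}
\end{equation}
satisfies $|\rho_k-1|\le\delta$, where $\delta=(b/p)e^{-\gamma\tau_0}$.

Take a valid test with $\E_QN<\infty$, and let it keep sampling at gap $\tau_0$ after it stops. The gaps are the same functions of the seed and the states under both models. Hence the likelihood ratio of the seed and $X_0,\dots,X_n$ is $L=\rho_1\cdots\rho_n$. Under $S$, given the seed and the past, $\rho_k$ has mean $1$ and variance at most $\delta^2$. Thus $\E_SL^2\le(1+\delta^2)^n\le e^{n\delta^2}$.

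Now put $n=\lfloor12\,\E_QN\rfloor$, and let $R$ be the event of rejecting within $n$ transitions. Markov's inequality gives $\Prob_Q(R)\ge\frac34-\frac1{12}=\frac23$, whereas $\Prob_S(R)\le\alpha$. By Cauchy--Schwarz,
\begin{equation}
 \tfrac49\le\Prob_Q(R)^2=\bigl(\E_S[L\mathbf 1_R]\bigr)^2\le\alpha\,e^{n\delta^2}.
\end{equation}
Because $\log\frac94\le\frac23\log4\le\frac23\log(1/\alpha)$, this forces $n\delta^2\ge\frac13\log(1/\alpha)$. As $\E_QN\ge n/12$, the lower bound in Eq.~\eqref{eq:main} holds with $c_Q=(p/6b)^2$.

\emph{One mode, two clocks.---}For the upper bound we sample as in Ref.~\cite{Aznagulov}. Fix positive rates $r_1\ne r_2$. Independently at each step, toss a fair coin $\ell_k\in\{1,2\}$ and wait $\tau_0$ plus an exponential time of rate $r_{\ell_k}$. Given $\ell_k=\ell$, the transition kernel is $B_\ell=\E[e^{T_kQ}\mid\ell_k=\ell]$.

Choose an eigenvector $Qf=\lambda f$ with $\Re\lambda=-\gamma$, $\Im\lambda\ne0$ and $\max_x|f(x)|=1$. Then
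\begin{equation}
 B_\ell f=\beta_\ell f,\qquad \beta_\ell=e^{\lambda\tau_0}\frac{r_\ell}{r_\ell-\lambda}.
 \label{eq:beta}
\end{equation}
The numbers $r_1-\lambda$ and $r_2-\lambda$ are distinct and have the same nonzero imaginary part, so their ratio is not real. No $z\ne0$ can then make both $z/(r_\ell-\lambda)$ real, and the minimum $\kappa$ of $\frac12\sum_\ell|\Im[zr_\ell/(r_\ell-\lambda)]|$ over the circle $|z|=1$ is positive. It does not depend on $\tau_0$, and
\begin{equation}
 s:=\tfrac12\bigl(|\Im\beta_1|+|\Im\beta_2|\bigr)\ge\kappa e^{-\gamma\tau_0}.
 \label{eq:s}
\end{equation}
Also $s\le1$, since $|\beta_\ell|\le1$.

\emph{Hidden equilibrium is no noisier than a coin.---}A \emph{score} is a real function with $g(\ell,x,y)=-g(\ell,y,x)$ and $|g|\le1$. Write $g_k=g(\ell_k,X_{k-1},X_k)$ and $C_g=g_1+\dots+g_n$. We claim that for every member of $\Rnull$, every $n\ge1$ and every real $\theta$,
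\begin{equation}
 \E\,e^{\theta C_g}\le(\cosh\theta)^n.
 \label{eq:coin}
\end{equation}
The right side is the generating function of $n$ fair $\pm1$ tosses.

To prove this, let $Z_k$ be the hidden state at snapshot $k$, and set
\begin{equation}
 \phi_\pm(z)=\E[e^{\pm\theta g_1}\mid Z_0=z],\qquad
 W_\pm=\prod_{k=1}^{n-1}\phi_\pm(Z_k).
\end{equation}
Each factor $e^{\pm\theta g_k}/\phi_\pm(Z_{k-1})$, $k\ge2$, has mean $1$ given the earlier hidden states and coins. Consequently
\begin{equation}
 \E[e^{\pm\theta C_g}/W_\pm]=\E\,e^{\pm\theta g_1}.
 \label{eq:forward}
\end{equation}
Both sampled hidden kernels obey detailed balance, being averages of kernels that do. So $(Z_0,\ell_1,Z_1,\dots,\ell_n,Z_n)$ has the same law when read backward. Reversal changes the sign of $C_g$ and fixes $W_-$, whence $\E[e^{\theta C_g}/W_-]=\E[e^{-\theta C_g}/W_-]$. Averaging the two cases of Eq.~\eqref{eq:forward} now gives
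\begin{equation}
 \E\Bigl[e^{\theta C_g}\,\frac{W_+^{-1}+W_-^{-1}}2\Bigr]=\E\cosh(\theta g_1)\le\cosh\theta.
 \label{eq:both}
\end{equation}
At every hidden state, $\sqrt{\phi_+\phi_-}\le\frac12(\phi_++\phi_-)\le\cosh\theta$. Therefore, on every path,
\begin{equation}
 \frac{W_+^{-1}+W_-^{-1}}2\ge(W_+W_-)^{-1/2}\ge(\cosh\theta)^{-(n-1)}.
\end{equation}
Inserting this in Eq.~\eqref{eq:both} proves Eq.~\eqref{eq:coin}. Averaging that bound over a Poisson value of $n$ recovers the equilibrium estimate of Ref.~\cite{Aznagulov}, but we have no need to randomize $n$.

The test is as follows. For each clock $\ell$ and pair $x<y$, let $J_{\ell xy}$ be the number of steps $x\to y$ minus the number of steps $y\to x$ made with that clock. There are $m=d(d-1)$ such currents. With $\Lambda=\log(2^m/\alpha)$, reject equilibrium when
\begin{equation}
 D:=\sum_{\ell}\sum_{x<y}|J_{\ell xy}|\ \ge\ u:=\sqrt{2n\Lambda}.
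 \label{eq:test}
\end{equation}
Since $C_g=\sum_\ell\sum_{x<y}g(\ell,x,y)J_{\ell xy}$, we have $D=\max_gC_g$. The maximum is reached at one of the $2^m$ scores with values $\pm1$ for $x\ne y$. For each of them, Eq.~\eqref{eq:coin} with $\theta=u/n$, the bound $\cosh\theta\le e^{\theta^2/2}$ and Markov's inequality give $\Prob(C_g\ge u)\le e^{-u^2/2n}=2^{-m}\alpha$. The false-alarm probability is thus at most $\alpha$ throughout $\Rnull$.

\emph{Swept area attains the rate.---}As $D\ge C_g$ for every score, it suffices to find one score whose sum is large under $Q$. The observer need not know it. Take
\begin{equation}
 g(\ell,x,y)=\operatorname{sgn}(\Im\beta_\ell)\,\Im\bigl[\overline{f(x)}f(y)\bigr].
 \label{eq:area}
\end{equation}
Up to orientation, this is twice the signed area of the triangle $0,f(x),f(y)$. Let $\F_k$ denote the states and coins through step $k$. Equation~\eqref{eq:beta} gives $\sum_yB_\ell(x,y)\overline{f(x)}f(y)=\beta_\ell|f(x)|^2$, and hence
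\begin{equation}
 \E_Q[g_k\mid\F_{k-1}]=s\,|f(X_{k-1})|^2.
 \label{eq:drift}
\end{equation}
This drift is never negative. It equals $s$ at a state where $|f|=1$, and by Eq.~\eqref{eq:positive} one step from anywhere lands on that state with probability at least $p$. The two-step sums $Y_j=g_{2j-1}+g_{2j}$ therefore satisfy $|Y_j|\le2$ and
\begin{equation}
 \E_Q[Y_j\mid\F_{2j-2}]\ge ps\ge\mu:=p\kappa e^{-\gamma\tau_0}.
 \label{eq:pair}
\end{equation}

Note that $\mu\le1$, and set $\theta=\mu/16$. From $e^{-v}\le1-v+v^2$ for $|v|\le1$,
\begin{equation}
 \E_Q[e^{-\theta Y_j}\mid\F_{2j-2}]\le1-\theta\mu+4\theta^2\le e^{-3\mu^2/64}.
\end{equation}
For even $n$, iterating over the $n/2$ pairs and applying Markov's inequality yields
\begin{equation}
 \Prob_Q\Bigl(C_g\le\frac{n\mu}4\Bigr)\le e^{n\mu^2/64-3n\mu^2/128}=e^{-n\mu^2/128}.
 \label{eq:power}
\end{equation}
Choose $n=2\lceil64\Lambda/\mu^2\rceil$. Then $u\le n\mu/4$, so a miss, $D<u$, implies the event in Eq.~\eqref{eq:power}. Its probability is at most $e^{-\Lambda}\le\alpha$, and the test is valid. Finally, $\alpha\le1/4$ and $d\ge2$ give $1\le\Lambda\le\frac12d^2\log(1/\alpha)$, so
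\begin{equation}
 N_*\le n\le\frac{130\Lambda}{\mu^2}\le\frac{65d^2}{p^2\kappa^2}\,e^{2\gamma\tau_0}\log\frac1\alpha.
\end{equation}
This completes the proof of Eq.~\eqref{eq:main}.

\emph{A slow spectator.---}The example of Ref.~\cite{Aznagulov} pairs a three-state ring, with rates $2$ and $1$ in its two directions, with an independent two-state switch that flips at rate $\epsilon$. The switch cancels from $\rho_k$, so $\delta$ can be taken from the ring alone. For the upper bound take $f=\zeta^x$, where $x$ is the ring position and $\zeta$ is a primitive cube root of unity. Its eigenvalue has real part $-9/2$, and $|f|=1$ everywhere, so $p$ can be dropped from Eq.~\eqref{eq:pair}. Thus $N_*$ is of order $e^{9\tau_0}\log(1/\alpha)$, with constants independent of $\epsilon>0$.

\emph{Without normality.---}Equation~\eqref{eq:spectral} served only to provide a nonreal eigenvalue and to compare $e^{tQ}$ with $e^{tS}$. The upper bound therefore holds for any irreducible $Q$ that has a nonreal eigenvalue, diagonalizable or not. The lower bound holds with any rate $\gamma\ge0$ for which $e^{tQ}-e^{tS}=O(e^{-\gamma t})$. Reference~\cite{Aznagulov} also gives a separate, generally nonmatching estimate for nonnormal generators that exploits real eigenvalues and Jordan blocks; we do not reprove it here.

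Both sides of the law thus reduce to the size of a single step. No choice of gap moves the likelihood ratio of a snapshot by more than order $e^{-\girr\tau_0}$. One oscillating mode sweeps area at that same order per step, while the currents of any hidden equilibrium obey the tail bound of a fair coin.

\begin{thebibliography}{99}
\bibitem{Aznagulov} M. Aznagulov, The spectral cost of detecting nonequilibrium at finite temporal resolution, arXiv:2609.37205 (2026).
\bibitem{LyonsZheng} T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Ast\'erisque \textbf{157--158}, 249 (1988).
\bibitem{NPSS} A. Naor, Y. Peres, O. Schramm, and S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, Duke Math. J. \textbf{134}, 165 (2006).
\bibitem{Peyre} R. Peyre, A probabilistic approach to Carne's bound, Potential Anal. \textbf{29}, 17 (2008).
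\bibitem{BakewellSmith} G. Bakewell-Smith, F. Girotti, M. Gu\c{t}\u{a}, and J. P. Garrahan, General upper bounds on fluctuations of trajectory observables, Phys. Rev. Lett. \textbf{131}, 197101 (2023).
\bibitem{BebonGodec} R. Bebon and A. Godec, Thermodynamic concentration inequalities: Controlling uncertainty in finite-time and small-sample thermodynamic inference, arXiv:2609.04162 (2026).
\bibitem{Ghanta} A. Ghanta, J. C. Neu, and S. Teitsworth, Fluctuation loops in noise-driven linear dynamical systems, Phys. Rev. E \textbf{95}, 032128 (2017).
\bibitem{Gonzalez} J. P. Gonzalez, J. C. Neu, and S. W. Teitsworth, Experimental metrics for detection of detailed balance violation, Phys. Rev. E \textbf{99}, 022143 (2019).
\bibitem{Ohga} N. Ohga, S. Ito, and A. Kolchinsky, Thermodynamic bound on the asymmetry of cross-correlations, Phys. Rev. Lett. \textbf{131}, 077101 (2023).
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, New York, 2009), Chap.~2.
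\bibitem{Weissman} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u, and M. J. Weinberger, Inequalities for the $L_1$ deviation of the empirical distribution, Hewlett-Packard Laboratories Report HPL-2003-97 (2003).
\end{thebibliography}
\end{document}
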